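# A Short Proof of the Rank Condition for Semidefinite Relaxations of Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F_t(n)$ be the set of moment matrices in the $t$-th Lasserre relaxation of max-cut on $n$ nodes. For $Y\in\mathcal F_t(n)$, let $X$ be the $n\times n$ submatrix of its second order moments. Laurent proved that if $\operatorname{rank}X\le t+1$, then $Y$ is a convex combination of at most $2^t$ cut matrices. We give a short, self-contained proof which writes down the cuts and their weights, and uses neither an induction on $n$ nor a flat extension theorem. For $t\ge1$ the same proof covers $\operatorname{rank}X=t+2$, with at most $2^{t+1}$ cut matrices, and we show that $Y$ need not be a convex combination of cut matrices when the rank is $t+3$. We also show that any set of at most $2^{t+1}$ cut matrices forms a face of $\mathcal F_t(n)$, which answers a question of Laurent.

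**MSC 2020.** 90C22, 90C27, 52B12.

**Key words.** Max-cut, semidefinite relaxation, moment matrix, rank condition, face.

## 1 Introduction

### 1.1 Preamble

Having solved a semidefinite relaxation of max-cut, one would like to tell from the solution whether the relaxation was exact. For the basic relaxation, a solution of rank one is a cut. Anjos and Wolkowicz [1] showed that, after a second lifting, rank two is enough for exactness. Laurent [10, Theorem 20] extended this to every level of the hierarchy of Lasserre [7]: at level $t$, if the second order moments form a matrix of rank at most $t+1$, then the whole moment matrix is a convex combination of at most $2^t$ cut matrices.

The proof in [10] is an induction on the number of nodes. Its base case compares linear dependencies over $\mathbb R$ and over $\mathrm{GF}(2)$. Its inductive step extends a decomposition to one more node, through a sequence of lemmas on the sets whose moments equal $\pm1$.

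The closest later work is Laurent's paper [12] on finite varieties, which has more general rank conditions for grids and provides the shortest route to the theorem known to us. One shows that the rank condition makes the moment matrix flat, and then obtains the atoms from the flat extension theorem of Curto and Fialkow [4] (see also [11]). We describe the method of [12] from memory, and no proof below relies on it. Conditions on the rank of the entire moment matrix, rather than of its second order part, are studied in [3, 8].

Our proof shares one step with the flat extension approach: a linear relation in the kernel of a moment matrix survives multiplication by monomials [4, 11]. Its other ingredient is the nonnegativity of the weights that a moment matrix assigns to the values of a few variables, which is familiar from the lift and project methods [14, 15]. Both facts are standard, and each is proved below in a few lines. The point of this note is that they suffice. All variables are linear forms in $r=\operatorname{rank}X$ of them, so the sign patterns of these $r$ variables list the candidate atoms. A single fourth moment then shows that every candidate of positive weight is a cut. No extension of the moment matrix has to be constructed.

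### 1.2 The relaxations of max-cut

Let $V=\{1,\dots,n\}$, and let $\mathcal U_k$ consist of the sets $H\subseteq V$ with $|H|\le k$ and $|H|\equiv k \pmod 2$. For $t\ge0$, $\mathcal F_t(n)$ is the set of positive semidefinite matrices of the form
$$Y=(y_{H\Delta K})_{H,K\in\mathcal U_{t+1}},\qquad\text{where } y=(y_I)_{I\in\mathcal U_{2t+2}},\quad y_\emptyset=1 .$$
To such a matrix $Y$ we attach $X:=(y_{\{i\}\Delta\{j\}})_{i,j\in V}$, which is a principal submatrix of $Y$. For a graph $G=(V,E)$, the resulting vectors $(y_{ij})_{ij\in E}$ form the relaxation $Q_t(G)$ of the cut polytope.

For $a\in\{\pm1\}^n$, write $a^H:=\prod_{i\in H}a_i$ and $w_a:=(a^H)_{H\in\mathcal U_{t+1}}$. The matrices $w_aw_a^T\in\mathcal F_t(n)$ are the *cut matrices*. Since $a$ and $-a$ give the same matrix, we can index them by
$$\Omega:=\{a\in\{\pm1\}^n\mid a_1=1\}.$$

### 1.3 Contents of the paper

Section 2 restates the definition of $\mathcal F_t(n)$ in terms of functions on the cube. The results are stated in Section 3. The rank condition is proved in Section 3.1, and the rest of that section treats its sharpness and the faces of $\mathcal F_t(n)$. Section 4 comments on flatness and on the Lovász–Schrijver hierarchy.

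## 2 Moment Matrices as Linear Functionals

Let $x_1,\dots,x_n$ be the coordinate functions on $\{\pm1\}^n$, so that $x_i^2=1$ and $x^Hx^K=x^{H\Delta K}$. Let $W_k$ be the space of functions spanned by the products of $k$ coordinates, with repetitions allowed. Equivalently, $W_k$ consists of the functions $F(x_1,\dots,x_n)$, where $F\in\mathbb R[z_1,\dots,z_n]$ is homogeneous of degree $k$. The functions $x^H$ ($H\in\mathcal U_k$) form a basis of $W_k$.

A matrix $Y\in\mathcal F_t(n)$ defines a linear functional $L$ on $W_{2t+2}$ by $L(x^I):=y_I$. Identifying the members of $W_{t+1}$ with their coefficient vectors, we have
$$L(pq)=p^TYq\quad(p,q\in W_{t+1}),\qquad X_{ij}=L(x_ix_j).$$
Thus $\mathcal F_t(n)$ corresponds bijectively to the functionals $L$ with
$$L(1)=1,\qquad L(p^2)\ge0\quad\text{for all } p\in W_{t+1}. \tag{1}$$
The cut matrix $w_aw_a^T$ corresponds to evaluation at $a$. Since $Y\succeq0$, we have for $p\in W_{t+1}$:
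$$L(p^2)=0\ \Longrightarrow\ L(pq)=0\quad\text{for all } q\in W_{t+1}. \tag{2}$$

## 3 Geometric Properties of $\mathcal F_t(n)$

Our main result contains Theorem 20 of [10], which is the case $r\le t+1$, where $2^{r-1}\le 2^t$.

**Theorem 1.** *Let $t\ge0$, $Y\in\mathcal F_t(n)$ and $r:=\operatorname{rank}X$. Assume that $r\le t+1$, or that $t\ge1$ and $r=t+2$. Then $Y$ is a convex combination of at most $2^{r-1}$ cut matrices.*

In particular, under these assumptions $(y_{ij})_{ij\in E}$ lies in the cut polytope of $G$. For the conclusion about $Y$, the bound on $r$ cannot be raised at any level.

**Proposition 2.** *For each $t\ge0$, there is a matrix $Y\in\mathcal F_t(t+3)$ which is not a convex combination of cut matrices, and for which $\operatorname{rank}X=2$ if $t=0$ and $\operatorname{rank}X=t+3$ if $t\ge1$.*

A set of matrices *forms a face* of $\mathcal F_t(n)$ if its convex hull is a face of $\mathcal F_t(n)$. Problem 22 of [10] asks whether any $2^{t+1}$ cut matrices form a face. This was known for $t=0$ [13], and for $t=1$ and $t=n-2$ [10]. We are not aware of an earlier answer for general $t$. For generic points of real space, simplicial faces of the analogous cone are studied by Kang and Yang [5].

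**Theorem 3.** *For every $t\ge0$, any set of at most $2^{t+1}$ cut matrices forms a face of $\mathcal F_t(n)$.*

### 3.1 Proof of Theorem 1

If $t=0$, then $Y=X$ has rank one and unit diagonal, so it is a cut matrix. Assume now that $t\ge1$ and $r\le t+2$.

Number the nodes so that the first $r$ columns of $X$ span its column space. Expressing column $j$ in terms of these columns gives a linear form $\ell_j$ in $x_1,\dots,x_r$ with $L((x_j-\ell_j)^2)=0$. Here $\ell_1=x_1$. Set $\ell:=(\ell_1,\dots,\ell_n)$, and let $F$ be any homogeneous polynomial of degree $2t+2$ in $n$ variables.

**Step 1: we may substitute $\ell$ for $x$.** If $m$ is a product of $t$ coordinates, then $p:=(x_j-\ell_j)m$ lies in $W_{t+1}$ and $p^2=(x_j-\ell_j)^2$. By (2), $L(pq)=0$ for all $q\in W_{t+1}$. Hence $L$ vanishes on $(x_j-\ell_j)W_{2t+1}$. Replacing the factors $x_j$ by $\ell_j$ one at a time, in each monomial of $F$, we obtain
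$$L(F(x))=L(F(\ell)).$$

**Step 2: $L$ is a weighted sum over sign patterns.** For $s\in\{\pm1\}^r$ with $s_1=1$, set
$$g_s:=x_1^{\,t+2-r}\prod_{i=2}^r\frac{x_1+s_ix_i}{2}\ \in W_{t+1},\qquad \lambda_s:=L(g_s^2)\ge0 .$$
The function $g_s^2$ equals $1$ when $(x_1,\dots,x_r)=\pm s$, and $0$ otherwise. As $F(\ell)$ is an even function of $x_1,\dots,x_r$, it equals $\sum_sF(\ell(s))\,g_s^2$. So Step 1 gives
$$L(F(x))=\sum_s\lambda_s\,F(\ell(s)). \tag{3}$$

**Step 3: the points of positive weight are cuts.** Apply (3) to $F=z_1^{2t-2}(z_j^2-z_1^2)^2$. Since $F(x)=0$ and $\ell_1(s)=1$, we find
$$0=\sum_s\lambda_s\,\bigl(\ell_j(s)^2-1\bigr)^2\qquad(j\in V).$$
Hence $\ell(s)\in\{\pm1\}^n$ whenever $\lambda_s>0$.

Now (3) says that $Y=\sum_{s:\,\lambda_s>0}\lambda_s\,w_{\ell(s)}w_{\ell(s)}^T$. There are at most $2^{r-1}$ terms, and a diagonal entry shows that $\sum_s\lambda_s=1$. $\square$

### 3.2 Proof of Proposition 2

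We use a signed measure with a single negative weight, a known device for separating moment relaxations from true measures (cf. [2, 6]).

Let $n=t+3$ and $N:=|\Omega|=2^{t+2}$, and let $e\in\Omega$ be the all ones vector. Define
$$L(f):=\frac{1}{(N-1)^2-1}\Bigl((N-1)\sum_{a\in\Omega\setminus\{e\}}f(a)-f(e)\Bigr)\qquad(f\in W_{2t+2}).$$
Then $L(1)=1$. For $H\in\mathcal U_{t+1}$, the set $V\setminus H$ is nonempty and even, so $\sum_{a\in\Omega}a^Va^H=0$. Therefore every $p\in W_{t+1}$ satisfies
$$p(e)=-\sum_{a\in\Omega\setminus\{e\}}a^Vp(a),$$
and the Cauchy–Schwarz inequality gives $L(p^2)\ge0$. By (1), $L$ defines a matrix $Y\in\mathcal F_t(n)$.

Every even subset of $V$ has at most $2t+2$ elements, so $W_{2t+2}$ contains all even functions. In particular it contains the indicator function of $\{e,-e\}$, on which $L$ is negative. Thus $Y$ is not a convex combination of cut matrices.

If $t\ge1$, then Theorem 1 forces $\operatorname{rank}X=t+3$. If $t=0$, then the off-diagonal entries of $X$ equal $-\frac12$, and $\operatorname{rank}X=2$. $\square$

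### 3.3 Proof of Theorem 3

We need a standard interpolation fact, the real counterpart of the minimum distance bound for Reed–Muller codes.

**Lemma 4.** *Let $k\ge0$ and $T\subseteq\Omega$ with $|T|<2^{k+1}$. Then every real function on $T$ is the restriction of a member of $W_k$.*

**Proof.** Otherwise there is a nonzero $c\in\mathbb R^T$ with $\sum_{a\in T}c_a\,p(a)=0$ for all $p\in W_k$. Start with the support of $c$. While the current set has two or more points, choose a coordinate $i$ which is not constant on it. One of the forms $x_1\pm x_i$ is nonzero on a nonempty part containing at most half of the points; pass to that part.

After at most $k$ steps a single point remains. The product of the chosen forms, multiplied by a suitable power of $x_1$, is a member of $W_k$ which is nonzero at exactly one point of the support of $c$. This is a contradiction. $\square$

Let $S\subseteq\Omega$ with $1\le|S|\le2^{t+1}$. Let $\mathcal G$ consist of the matrices in $\mathcal F_t(n)$ whose range lies in the span of the vectors $w_a$ ($a\in S$). The range of a positive combination of positive semidefinite matrices is the sum of their ranges, so $\mathcal G$ is a face of $\mathcal F_t(n)$. It contains the cut matrices indexed by $S$, and it remains to show that every $Y\in\mathcal G$ lies in their convex hull.

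Write $Y=\sum_{a,b\in S}C_{ab}\,w_aw_b^T$ with $C$ symmetric. Then
$$L(p^2)=\sum_{a,b\in S}C_{ab}\,p(a)p(b)\qquad(p\in W_{t+1}). \tag{4}$$

Fix distinct $a,b\in S$, and consider the space of functions in $W_t$ that vanish on $S\setminus\{a,b\}$. By Lemma 4, applied to $S\setminus\{b\}$ and to $S\setminus\{a\}$, this space has a member which is nonzero at $a$ and a member which is nonzero at $b$. Hence it has a member $f$ with $f(a)f(b)\ne0$. Choose $i$ with $a_i=-b_i$. Since $(x_1f)^2=(x_if)^2$, relation (4) gives
$$0=L((x_1f)^2)-L((x_if)^2)=4\,C_{ab}\,f(a)f(b).$$
Thus $C$ is diagonal.

Lemma 4 with $k=t+1$ provides $p\in W_{t+1}$ equal to $1$ at $a$ and to $0$ on $S\setminus\{a\}$, so $C_{aa}=L(p^2)\ge0$. Finally, a diagonal entry of $Y$ shows that $\sum_aC_{aa}=1$. $\square$

## 4 Concluding Remarks

**Flatness.** After setting $x_1=1$, the matrix $Y$ becomes a moment matrix of order $t+1$ in $n-1$ variables. It is called flat if its rank equals that of its submatrix of order $t$. The hypotheses of Theorem 1 do not imply flatness. For instance, let $t\ge1$ and $n=t+2$. The uniform distribution on $\Omega$ has $r=t+2$ and gives the identity matrix of size $2^{t+1}$, which is not flat. This example also shows that $2^{t+1}$ cut matrices can be needed when $r=t+2$.

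**Comparison with the Lovász–Schrijver hierarchy.** The functional $L$ also gives a compact form to Laurent's argument [10, Theorem 11] that $Q_t(G)\subseteq N_+(Q_{t-1}(G))$ for $t\ge1$. In the $\pm1$ version of the operator of [14], a point $u\in\mathbb R^E$ lies in $N_+(K)$ if there is a matrix $Z\succeq0$, indexed by $\{\emptyset\}\cup E$ and with unit diagonal, such that:

- its column $Z_\emptyset$ is $(1,u)$;
- each vector $Z_\emptyset\pm Z_{ij}$ ($ij\in E$) lies in the cone generated by $\{1\}\times K$.

Given $L$ satisfying (1), take $Z_{I,J}:=L(x^Ix^J)$. This matrix is positive semidefinite because $x^Ix_1^{t-1}\in W_{t+1}$. The entries of $Z_\emptyset\pm Z_{ij}$ are the values $L'(x^I)$ of the functional $L'(f):=L((1\pm x_ix_j)f)$ on $W_{2t}$, and
$$2L'(p^2)=L\bigl(((x_i\pm x_j)p)^2\bigr)\ge0\qquad(p\in W_t).$$
If $L'(1)>0$, then $L'/L'(1)$ satisfies (1) at level $t-1$. If $L'(1)=0$, then the matrix of $L'$ is positive semidefinite with zero diagonal, so $L'=0$. In both cases $Z_\emptyset\pm Z_{ij}$ lies in the required cone.
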